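# Learning large-margin halfspaces with polynomially more malicious noise under a moment condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that $\gamma$-margin halfspaces can be learned efficiently, to any fixed accuracy, with malicious noise of rate $\Theta(\gamma\sqrt{\log(1/\gamma)})$. They asked for a higher rate, and for a learner that outputs a single halfspace. We obtain both, with a polynomial gain, under two assumptions on the clean data: all one-dimensional projections have bounded kurtosis, and the root-mean-square margin is at most $\gamma^{4/5}$. The covariance is unknown and otherwise arbitrary. For fixed accuracy and any fixed $\delta>0$, our polynomial-time algorithm tolerates noise of rate $\Omega(\gamma^{1/2+\delta})$. With bounds on higher moments the exponent tends to $2/5$.

The main step is an unconditional algorithm for finding heavy-tailed directions. For each fixed even $q\ge4$ and $\delta>0$, it approximates the $2\to q$ norm of any matrix with $n$ columns in polynomial time, within a factor $n^{(q-2)/(8(q-1))+\delta}$. For $q=4$ this lowers the best known exponent from $1/8$ to $1/12+\delta$. For large $q$ it nearly halves the exponent.

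## 1 Introduction

The Perceptron algorithm learns a halfspace with margin $\gamma$ even when a fraction of the examples proportional to $\gamma$ is supplied by an adversary. That fraction has a simple explanation. A clean example may contribute only $\gamma$ in the direction of the target, while a corrupted one may contribute $-1$. This paper is about finding such corrupted examples when the learner does not know the shape of the clean data.

We work in Valiant's malicious noise model [20]. The target is $f(x)=\mathrm{sign}(w\cdot x)$ for an unknown unit vector $w\in\mathbf R^n$. Clean points come from an unknown distribution $\mathcal D$ on the unit ball. Each call to the example oracle independently returns a clean example $(x,f(x))$ with probability $1-\eta$. Otherwise it returns a labeled point of the unit ball chosen by an all-powerful adversary. With probability at least $1/2$, the learner must output a hypothesis whose error under $\mathcal D$ is at most $\varepsilon$. Throughout, $\varepsilon,\gamma\in(0,1)$, and we say that $\mathcal D$ has *margin $\gamma$* if
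$$\Pr_{x\sim \mathcal D}[\,|w\cdot x|<\gamma\,]\le\varepsilon/16 .$$
This includes the usual case in which the probability is zero.

No learner can tolerate a rate above $\varepsilon/(1+\varepsilon)$ [13]. The Perceptron and smooth boosting tolerate $\Theta(\varepsilon\gamma)$ [17]. Long and Servedio [16] raised this to $\Theta(\varepsilon\gamma\sqrt{\log(1/\gamma)})$, using a vote over many halfspaces. They also proved that minimizing a convex proxy for the error cannot go beyond $\Theta(\varepsilon\gamma)$.

Much higher rates are known when the learner can check that its sample resembles clean data. For instance, if $\mathcal D$ is known to be isotropic, then corrupted points that pull hard in one direction create a visibly large variance [14]. If the covariance is unknown, a large variance is no evidence of corruption. A large *kurtosis* is such evidence, but finding a direction of large kurtosis is a hard optimization problem.

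**Our results.** Write $\|v\cdot x\|_{r,\mathcal D}=(\mathbf E_{x\sim \mathcal D}|v\cdot x|^r)^{1/r}$. Our main learning result is the following.

**Theorem 1** *Fix an even $q\ge4$ and $\delta>0$. Suppose that $\mathcal D$ has margin $\gamma$, that $\|w\cdot x\|_{2,\mathcal D}\le\gamma^{4/5}$, and that for a known $\kappa\geq1$,*
$$\|v\cdot x\|_{q,\mathcal D}^2\le\kappa\,\|v\cdot x\|_{2,\mathcal D}^2\qquad\text{for all }v\in\mathbf R^n .$$
*Then a $\mathrm{poly}(n,1/\gamma,1/\varepsilon,\kappa)$-time algorithm learns $f$ to accuracy $1-\varepsilon$, with a single halfspace as its hypothesis, at any malicious noise rate*
$$\eta\le c\,\kappa^{-2}\,\varepsilon^{q/(q-1)}\,\gamma^{\frac{2q}{5q-4}+\delta}.$$
*Here $c>0$ is a universal constant.*

The exponent $2q/(5q-4)$ is $1/2$ for $q=4$ and $6/13$ for $q=6$, and it tends to $2/5$. Convex proxy minimization still fails at rate $16\varepsilon\gamma$ on distributions covered by the theorem (Section 4). So for fixed $\varepsilon$, the gap between such algorithms and ours is polynomial in $1/\gamma$.

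The assumption on $\|w\cdot x\|_{2,\mathcal D}$ is not needed if the moments are small in absolute terms.

**Theorem 2** *Fix an even $q\ge4$ and $0<\delta<1/2$, and let $\theta=1-\frac{q-2}{4(q-1)}-\delta$. Suppose that $\mathcal D$ has margin $\gamma$, and that for a known $\sigma\le1$ we have $\|v\cdot x\|_{q,\mathcal D}\le\sigma$ for all unit vectors $v$. Then a $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$-time algorithm learns $f$ to accuracy $1-\varepsilon$, with a single halfspace as its hypothesis, at any malicious noise rate $\eta\le(c\,\varepsilon\gamma/\sigma^{\theta})^{q/(q-1)}$. Here $c>0$ is a universal constant.*

To illustrate, fix $\varepsilon$ and take $\sigma=\sqrt\gamma$. The Perceptron bound and the bound $(\varepsilon\gamma/\sigma)^2$ from variance-based outlier removal are then both of order $\gamma$. Theorem 2 gives about $\gamma^{7/9}$ for $q=4$, and about $\gamma^{5/8}$ for large $q$.

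Both theorems rest on a result that makes no assumption about its input. For a matrix $X$, let $\|X\|_{2\to q}=\max_{\|v\|_2=1}\|Xv\|_q$.

**Theorem 3** *Fix an even $q\ge4$ and $\delta>0$. There is a deterministic polynomial-time algorithm that, given any $X\in\mathbf R^{N\times n}$, outputs a vector $v\ne0$ with*
$$\|X\|_{2\to q}\le n^{\frac{q-2}{8(q-1)}+\delta}\cdot\frac{\|Xv\|_q}{\|v\|_2}.$$

The best previous factor is $n^{1/4-1/(2q)}$, due to Hopkins and Tiegel [12], who asked how far it can be improved. Their exponent is $1/8$ at $q=4$ and tends to $1/4$. Up to $\delta$, ours is $1/12$ at $q=4$ and stays below $1/8$ for every $q$.

In all three theorems the degree of the polynomial depends on $q$ and $\delta$, and we count arithmetic operations and square roots at unit cost. We do not obtain a polynomial improvement over [16] for arbitrary margin distributions.

**Our approach.** Let $B$ be the largest $q$-norm of a one-dimensional projection of a data set. We compute a polynomial-size list of directions, let $b$ be the best value on the list, and bound $B$ in terms of $b$.

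The link between the two is a multilinear form $H$, obtained by contracting $k$ copies of the $q$-th moment tensor along a path. We evaluate $H$ at independent data points. An optimal direction is an eigenvector of the moment tensor, so it passes through the whole path and makes the $q$-norm of $H$ large. It contributes a factor $B^q$ for each copy of the tensor and a factor $B$ for each argument. The list gives a matching upper bound in terms of $b$, except for a loss of $n^{1/4}$ per argument. Nothing is lost on the internal edges of the path, so longer paths give better exponents (Section 2).

The learner uses this procedure to reduce the weights of outliers until all directions have moderate tails. It then minimizes the hinge loss on the weighted sample (Section 3).

**Related work.** Birnbaum and Shalev-Shwartz [4] gave a kernel method with guarantees similar to those of [16]. Daniely, Linial and Shalev-Shwartz [6] showed that, over arbitrary distributions, efficient kernel methods gain at most a polylogarithmic factor on the Perceptron. Diakonikolas, Kane and Manurangsi [9] asked whether a polynomial-time proper agnostic learner can achieve ratio $\sqrt{1/\gamma}$. Theorem 1 passes the corresponding exponent for $q\ge6$, but only under its assumptions and for fixed $\varepsilon$ and $\kappa$.

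Stronger distributional assumptions, such as isotropic log-concavity or suitable log-concave mixtures, allow higher noise rates than ours [1, 14, 18, 19]. Robust estimation is also easier when moment bounds have sum-of-squares proofs [15], as they do for subgaussian distributions [7]. We assume no such proofs.

The $2\to q$ norm was connected to small-set expansion and quantum separability by Barak et al. [2]. Testing a list of candidate directions is the strategy of Guth, Maldague and Urschel [10] and of [12], where the candidates also come from contractions of the moment tensor. For the special instances that arise from small-set expansion, Barak, Kelner and Steurer [3] obtained a guarantee that corresponds to our exponent at $q=4$.

For $k=1$, the quantity that we bound is the complete bipartite graph norm [11] of the Gram matrix. Claim 4 is a version of the standard tensorization of hypercontractive inequalities [5]. The reweighting in Section 3 is the filtering method of [8, 14]. The new ingredients are the form $H$ and the two-sided estimate of its $q$-norm.

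## 2 The basic search procedure

We write $|v|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Fix points $z_1,\dots,z_N\in\mathbf R^n$ and weights $p_i\ge0$ with $\sum_ip_i\le1$. In this section,
$$\mathbf E[\phi(z)]=\sum_ip_i\phi(z_i),\qquad\|\phi\|_r=(\mathbf E|\phi|^r)^{1/r}.$$
For a function of several points we use product weights. Define
$$B=\max_{|v|=1}\|v\cdot z\|_q,\qquad R=\big\|\,|z|\,\big\|_q .$$
For an integer $k\ge1$, set
$$m=(q-2)k+2,\qquad\beta=\frac{m}{2(qk+m)}=\frac{(q-2)k+2}{4((q-1)k+1)}.\tag{1}$$
As $k$ grows, $\beta$ decreases from $1/4$ to $\frac{q-2}{4(q-1)}$. The main result of this section is the following.

**Lemma 1** *Fix an even $q\geq4$ and $k\geq1$. In time $(N+n)^{O(qk)}$ one can find a vector $u\neq0$ such that $b=\|u\cdot z\|_q/|u|$ satisfies*
$$B\le b^{1-\beta}R^{\beta}\qquad\text{and}\qquad R\le b\sqrt n .$$

Theorem 3 follows at once. Take the $z_i$ to be the rows of $X$, with weights $1/N$. The two inequalities give $B\le b\,n^{\beta/2}$, and it remains to choose $k$ large enough.

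### 2.1 A list of candidate directions

Define the multilinear map
$$F(a_1,\dots,a_{q-1})=\mathbf E\big[(a_1\cdot z)\cdots(a_{q-1}\cdot z)\,z\big].$$
We compose it with itself to obtain vector-valued multilinear maps $U_0,\dots,U_k$, where $U_j$ has $(q-2)j+1$ arguments. Let $U_0(a)=a$. Writing $\vec a$ for the arguments of $U_{j-1}$, let
$$U_j(\vec a,a'_1,\dots,a'_{q-2})=F\big(U_{j-1}(\vec a),a'_1,\dots,a'_{q-2}\big).$$
Finally, let
$$H(a_1,\dots,a_m)=a_m\cdot U_k(a_1,\dots,a_{m-1}).$$

Let $e_1,\dots,e_n$ be the standard basis. Let $\Gamma_j=\sum_{\vec a}U_j(\vec a)U_j(\vec a)^T$, where each argument ranges over the standard basis. These matrices are symmetric, and $\Gamma_0=I$. Expanding $F$ and using $\sum_l(e_l\cdot z)(e_l\cdot z')=z\cdot z'$, we get
$$\Gamma_j=\mathbf E_{z,z'}\big[(z^T\Gamma_{j-1}z')\,(z\cdot z')^{q-2}\,z\,z'^T\big],\qquad\|H\|_F^2=\mathrm{tr}\,\Gamma_k.\tag{2}$$

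Let $\mathcal E=\{z_1,\dots,z_N,e_1,\dots,e_n\}$. The list $\mathcal L$ contains

- the vector $\Gamma_ja$, for each $0\le j<k$ and $a\in\mathcal E$; and
- the coefficient vector of each linear function obtained from $H$ by fixing all arguments but one to elements of $\mathcal E$.

The procedure returns a nonzero $u\in\mathcal L$ that maximizes $\|u\cdot z\|_q/|u|$, and we call the maximum $b$. The form $H$ has $n^m$ coefficients, so all of this takes time $(N+n)^{O(qk)}$. We use the maximality of $u$ only through the next bound.

**Lemma 2** *If $a_1,\dots,a_r\in\mathcal L$, then $\big\|\sum_l(a_l\cdot z)^2\big\|_{q/2}\le b^2\sum_l|a_l|^2$.*

**Proof:** By the triangle inequality, the left side is at most $\sum_l\|a_l\cdot z\|_q^2$. The $l$-th term is at most $b^2|a_l|^2$. ∎

### 2.2 Proof of Lemma 1

Since $\Gamma_0=I$, the list contains $e_1,\dots,e_n$. Lemma 2 applied to these vectors gives $R\le b\sqrt n$.

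For the other inequality we may assume $B>0$. Let $\|H\|_q$ denote the $q$-norm of $H(z^{(1)},\dots,z^{(m)})$ as a function of $m$ data points. We first bound it from below.

**Claim 3** $\|H\|_q\ge B^{qk+m}$.

**Proof:** Let $v$ be a unit vector that maximizes $\mathbf E(v\cdot z)^q$. The gradient at $v$ is parallel to $v$, so $F(v,\dots,v)$ is a multiple of $v$. Taking the inner product with $v$ shows that
$$F(v,\dots,v)=B^qv.$$
By induction $U_j(v,\dots,v)=B^{qj}v$, and therefore $H(v,\dots,v)=B^{qk}$.

Let $\phi(z)=(v\cdot z/B)^{q-1}$. Then $\|\phi\|_{q/(q-1)}=1$ and $\mathbf E[\phi(z)z]=Bv$. By multilinearity,
$$\mathbf E\big[\phi(z^{(1)})\cdots\phi(z^{(m)})\,H(z^{(1)},\dots,z^{(m)})\big]=H(Bv,\dots,Bv)=B^{qk+m}.$$
The product of the $m$ copies of $\phi$ has $q/(q-1)$-norm equal to $1$. By Hölder's inequality, the left side is at most $\|H\|_q$. ∎

The next two claims give an upper bound that does not involve $B$.

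**Claim 4** $\|H\|_q\le b^m\|H\|_F$.

**Proof:** For $0\le j\le m$, let
$$h_j(z^{(1)},\dots,z^{(j)})=\sum_{i_{j+1},\dots,i_m}H\big(z^{(1)},\dots,z^{(j)},e_{i_{j+1}},\dots,e_{i_m}\big)^2 .$$
Thus $h_0=\|H\|_F^2$ and $h_m=H^2$.

Fix data points $z^{(1)},\dots,z^{(j-1)}$. As a function of $z^{(j)}$, each term of $h_j$ has the form $(a\cdot z^{(j)})^2$ with $a\in\mathcal L$. The squared lengths of these vectors $a$ add up to $h_{j-1}(z^{(1)},\dots,z^{(j-1)})$. Lemma 2 therefore gives
$$\mathbf E_{z^{(j)}}\big[h_j^{q/2}\big]\le b^q\,h_{j-1}^{q/2}.$$
Applying this for $j=m,m-1,\dots,1$ yields $\mathbf E[H^q]\le b^{qm}\|H\|_F^q$. ∎

**Claim 5** $\|H\|_F\le b^{2k-2}(bR)^{m/2}$.

**Proof:** For $0\le j<k$, let $g_j=\|z^T\Gamma_jz'\|_q$, where the norm is over pairs of data points. For each data point $z'$ the vector $\Gamma_jz'$ is on the list. Averaging over $z$ first, we get
$$g_j\le b\,\big\|\,|\Gamma_jz'|\,\big\|_q .$$
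In particular $g_0\le bR$. Moreover $|\Gamma_jz'|^2=\sum_l(\Gamma_je_l\cdot z')^2$, and each $\Gamma_je_l$ is on the list. So Lemma 2 gives
$$g_j\le b^2\|\Gamma_j\|_F.\tag{3}$$

Now let $1\le j<k$. Take the inner product of (2) with $\Gamma_j$, and apply Hölder's inequality to the resulting $q$ factors:
$$\|\Gamma_j\|_F^2=\mathbf E\big[(z^T\Gamma_{j-1}z')\,(z\cdot z')^{q-2}\,(z^T\Gamma_jz')\big]\le g_{j-1}\,g_0^{q-2}\,g_j.$$
With (3) this gives $g_j^2\le b^4g_{j-1}g_0^{q-2}g_j$. Hence $g_j\le b^4g_0^{q-2}g_{j-1}$, and by induction
$$g_{k-1}\le b^{4(k-1)}\,g_0^{(q-2)(k-1)+1}.$$
Finally, take the trace in (2) and use Hölder's inequality once more:
$$\|H\|_F^2=\mathbf E\big[(z^T\Gamma_{k-1}z')(z\cdot z')^{q-1}\big]\le g_{k-1}\,g_0^{q-1}\le b^{4(k-1)}g_0^{m}.$$
The claim follows because $g_0\le bR$. ∎

Since $m+2k-2=qk$, the three claims together give
$$B^{qk+m}\le b^{qk}(bR)^{m/2}=b^{qk+m/2}R^{m/2}.$$
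Taking the $(qk+m)$-th root and recalling (1), we obtain $B\le b^{1-\beta}R^\beta$. This proves Lemma 1. ∎

## 3 Proof of Theorems 1 and 2: filtering along the directions found

We prove one statement that covers both theorems. Fix $q$ and $k$, let $\beta$ be as in (1), and let $c_0=1/200$.

**Lemma 6** *Let $\kappa\ge0$, $0<\sigma\le1$ and $\eta>0$ be known. Suppose that $\mathcal D$ has margin $\gamma$ and that*
$$\|v\cdot x\|_{q,\mathcal D}^2\le\kappa\|v\cdot x\|_{2,\mathcal D}^2+\sigma^2|v|^2\qquad\text{for all }v.\tag{4}$$
*Let $s=\|w\cdot x\|_{2,\mathcal D}$, and suppose that*
$$\eta\le c_0\varepsilon,\qquad\kappa\,\sigma^{-2\beta}\eta^{1-2/q}\le c_0,\qquad\eta^{1-1/q}\sigma^{-\beta}(\sqrt\kappa\,s+\sigma)\le c_0\varepsilon\gamma.\tag{5}$$
*Then, at any malicious noise rate up to $\eta$, an algorithm running in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon,1/\sigma,1/\eta,1+\kappa)$ outputs a halfspace that has error at most $\varepsilon$ with probability at least $1/2$.*

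Let $\tau=\sigma^q/(1+\kappa)$. The algorithm draws $N=\lceil C(n/\varepsilon^2+1/\eta+1/\tau^2)\rceil$ examples $(x_i,y_i)$, for a large constant $C$, and gives each the weight $p_i=1/N$. It then repeats the following steps.

- Form $Q=4\kappa\sum_ip_ix_ix_i^T+6\sigma^2I$, factor it as $Q=AA^T$, and set $z_i=A^{-1}x_i$.
- Run the procedure of Lemma 1 on the $z_i$ with weights $p_i$, obtaining $u$ and $b$. Scale $u$ to unit length.
- If $b\le2$, leave the loop. Otherwise let $t_i=(u\cdot z_i)^q$ and $t_{\max}=\max\{t_i:p_i>0\}$, and replace each $p_i$ by $p_i(1-t_i/t_{\max})$.

After the loop, the algorithm finds a vector $\hat w$ in the unit ball that minimizes
$$\ell(v)=\sum_ip_i\max\{0,\,1-y_i(v\cdot x_i)/\gamma\}$$
over the unit ball to within $c_0\varepsilon$. It outputs $\mathrm{sign}(\hat w\cdot x)$.

Each reweighting sets some positive weight to zero, so there are at most $N$ reweightings. The function $\ell$ is convex and $(1/\gamma)$-Lipschitz, so projected subgradient descent finds $\hat w$ in polynomial time. It remains to bound the error.

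**The clean sample.** Let $G$ be the set of indices of clean examples, and let $\hat{\mathcal D}$ be the uniform distribution on those examples. Conditioned on $G$, they are independent draws from $\mathcal D$. For large enough $C$, the following four events all hold with probability at least $1/2$.

1. At most $2\eta N$ examples are noisy. In particular $|G|\ge N/2$.
2. At most $\varepsilon N/8$ clean examples have $|w\cdot x_i|<\gamma$.
3. For every origin-centered halfspace, the errors under $\mathcal D$ and $\hat{\mathcal D}$ differ by at most $\varepsilon/4$.
4. For $r\in\{2,q\}$, we have $\|\mathbf E_{\hat{\mathcal D}}\,x^{\otimes r}-\mathbf E_{\mathcal D}\,x^{\otimes r}\|_F\le\tau$.

The first two follow from Chernoff bounds, and the third from the VC bound [21]. The fourth follows from Markov's inequality, since the expected square of the Frobenius norm is at most $1/|G|$. We assume from now on that these events hold.

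Write $\|\cdot\|_{r,G}$ for the norm that puts weight $1/N$ on each clean example, and $\|\cdot\|_{r,p}$ for the norm given by the current weights on all examples. For a unit vector $v$, event 4 and (4) give
$$\|v\cdot x\|^2_{q,\hat{\mathcal D}}\le\|v\cdot x\|^2_{q,\mathcal D}+\sigma^2\le\kappa\|v\cdot x\|^2_{2,\hat{\mathcal D}}+3\sigma^2 .$$
Since $N/2\le|G|\le N$, it follows that
$$\|v\cdot x\|_{q,G}^2\le2\kappa\|v\cdot x\|_{2,G}^2+3\sigma^2|v|^2\qquad\text{for all }v.\tag{6}$$
Event 4 also gives
$$\kappa\|w\cdot x\|_{2,G}^2\le\kappa s^2+\sigma^2.\tag{7}$$

**The loop.** We next show that reweighting does little damage to the clean examples.

**Claim 7** *At all times, the total weight removed from clean examples is at most the total weight removed from noisy examples. Hence it is at most $2\eta$.*

**Proof:** Suppose this holds at the start of an iteration. Hölder's inequality, applied to the clean weight removed so far, gives
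$$\|v\cdot x\|_{2,G}^2\le\|v\cdot x\|_{2,p}^2+(2\eta)^{1-2/q}\|v\cdot x\|_{q,G}^2 .$$
By (5) and $\sigma\le1$, we have $2\kappa(2\eta)^{1-2/q}\le1/2$. Substituting into (6) and rearranging,
$$\|v\cdot x\|_{q,G}^2\le4\kappa\|v\cdot x\|_{2,p}^2+6\sigma^2|v|^2=v^TQv.$$
Take $v=A^{-T}u$, so that $v\cdot x_i=u\cdot z_i$ and $v^TQv=1$. We get $\sum_{i\in G}p_it_i\le1$.

If the algorithm reweights, then $\sum_ip_it_i=b^q>2$, so the noisy examples contribute more to this sum than the clean ones. The weight removed from example $i$ is proportional to $p_it_i$. The statement therefore still holds after the iteration. ∎

**The final weights.** When the loop ends we have $b\le2$. Also $|z_i|^2=x_i^TQ^{-1}x_i\le1/\sigma^2$, so $R\le1/\sigma$. Lemma 1 gives $B\le2\sigma^{-\beta}$. This bound covers every direction, including the unknown target. Setting $W=w^TQw$, we have
$$\|w\cdot x\|_{q,p}\le2\sigma^{-\beta}\sqrt W.\tag{8}$$

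The noisy examples could have inflated $W$, so we must bound it too. Split $\|w\cdot x\|_{2,p}^2$ into its clean and noisy parts. Use (7) on the first, and Hölder's inequality with (8) on the second:
$$W\le4(\kappa s^2+\sigma^2)+16\kappa(2\eta)^{1-2/q}\sigma^{-2\beta}\,W+6\sigma^2 .$$
By (5), the coefficient of $W$ on the right is at most $32c_0<1/2$. Hence $W\le8\kappa s^2+20\sigma^2$, and so $\sqrt W\le5(\sqrt\kappa\,s+\sigma)$. Hölder's inequality, (8) and (5) now give
$$\sum_{i\notin G}p_i\,|w\cdot x_i|\le(2\eta)^{1-1/q}\cdot2\sigma^{-\beta}\sqrt W\le20c_0\,\varepsilon\gamma .$$

The noisy examples therefore contribute at most $2\eta+20c_0\varepsilon$ to $\ell(w)$. By event 2, the clean examples contribute at most $\varepsilon/8$. Thus $\ell(\hat w)\le\varepsilon/8+23c_0\varepsilon$.

Every example that $\hat w$ misclassifies has hinge loss at least $1$. Adding back the clean weight that was removed, the number of misclassified clean examples is at most
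$$(\varepsilon/8+23c_0\varepsilon+2\eta)N\le\varepsilon N/4 .$$
So the error under $\hat{\mathcal D}$ is at most $\varepsilon/2$. By event 3, the error under $\mathcal D$ is less than $\varepsilon$. This proves Lemma 6. ∎

**Proof of Theorem 1.** Let
$$\alpha=\frac{2\beta}{1-2/q+\beta},\qquad\text{so that}\qquad\alpha(1-2/q)=\beta(2-\alpha).\tag{9}$$
As $k$ grows, $\alpha$ decreases to $2q/(5q-4)$. Fix $k$ so that $\alpha$ is within $\delta$ of this limit. Note that $2/5<\alpha<1$. Apply Lemma 6 with
$$\sigma=\gamma^{1-\alpha/2},\qquad\eta=\lambda\gamma^\alpha,\qquad\lambda=\frac{c_0^2\,\varepsilon^{q/(q-1)}}{4\kappa^2}.$$
Condition (4) holds by assumption, and the first condition of (5) is immediate. By (9),
$$\kappa\,\sigma^{-2\beta}\eta^{1-2/q}=\kappa\lambda^{1-2/q}\le\kappa\sqrt\lambda\le c_0 ,$$
which is the second. For the third, we have $s\le\gamma^{4/5}\le\sigma$, and (9) gives $\alpha(1-1/q)+(1-\alpha/2)(1-\beta)=1$. Therefore
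$$\eta^{1-1/q}\sigma^{-\beta}(\sqrt\kappa\,s+\sigma)\le2\sqrt\kappa\,\lambda^{1-1/q}\,\gamma\le c_0\varepsilon\gamma .$$
Since $\gamma^\alpha\ge\gamma^{2q/(5q-4)+\delta}$, the theorem holds with $c=c_0^2/4$. ∎

**Proof of Theorem 2.** Fix $k$ so that $1-\beta\ge\theta$. Apply Lemma 6 with $\kappa=0$ and
$$\eta=\left(\frac{c_0\,\varepsilon\gamma}{2\sigma^{\theta}}\right)^{q/(q-1)}.$$
The margin condition gives $\sigma\ge\|w\cdot x\|_{q,\mathcal D}\ge\gamma/2$. So the running time is as claimed. Also $\sigma^\theta\geq\sigma\geq\gamma/2$, which gives $\eta\le c_0\varepsilon$. The second condition of (5) is trivial, and the third holds because $\sigma^{1-\beta}\le\sigma^\theta$. ∎

## 4 The moment condition does not help convex proxy minimization

One might suspect that the assumptions of Theorem 1 make the problem easy for standard algorithms. The construction in [16] shows that they do not.

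Let $\varepsilon<1/8$ and $\gamma\le1/8$. Case 2 in the proof of Theorem 2 of [16] uses the target $w=(\sqrt{1-\gamma^2},\gamma)$. Its distribution puts mass $2\varepsilon$ on $(\gamma/\sqrt{1-\gamma^2},0)$ and the remaining mass on $(0,1)$. Consider any algorithm that minimizes a convex misclassification proxy plus a componentwise regularizer, as defined there, on more than $1/(32\varepsilon\gamma^2)$ examples. It is shown in [16] that malicious noise of rate $16\varepsilon\gamma$ makes its error exceed $\varepsilon$, except with probability exponentially small in $1/\gamma$.

Both points have $w\cdot x=\gamma$, so $\|w\cdot x\|_{2,\mathcal D}=\gamma$. Each has mass at least $2\varepsilon$, so for all $v$ and $q$,
$$\|v\cdot x\|_{q,\mathcal D}^2\le\max_{x\in\mathrm{supp}\,\mathcal D}(v\cdot x)^2\le\frac1{2\varepsilon}\|v\cdot x\|_{2,\mathcal D}^2 .$$
Theorem 1 thus applies with $\kappa=1/(2\varepsilon)$. For fixed $\varepsilon$, on the class of distributions that it covers with this $\kappa$, those minimizers tolerate noise of rate only $O(\gamma)$. The same kind of minimization, preceded by our reweighting, tolerates $\Omega(\gamma^{2q/(5q-4)+\delta})$.

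## 5 Conclusion

The main question that we leave open is whether some rate $\varepsilon\gamma^{1-\Omega(1)}$ can be tolerated in polynomial time with no moment condition. In that setting the clean data may itself have heavy tails in many directions, so a heavy tail no longer identifies the noise.

A second question is whether the exponent in Lemma 1 can be made arbitrarily small. By the argument of Section 3, this would give noise tolerance $\gamma^\delta$ for every $\delta>0$, for fixed accuracy, bounded kurtosis and root-mean-square margin $O(\gamma)$. Networks of moment tensors that contain long cycles are natural candidates to replace the path used here.
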